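# A quadratically convergent projection method for constrained monotone equations under an error bound at a single solution

Claude

*Autonomous unpublished manuscript*

**Abstract** A projection method is proposed for solvable systems of continuous monotone equations with convex constraints. It converges to a solution from every feasible starting point. If the Jacobian is locally Lipschitz continuous near the solution set and a local error bound holds at *one* solution, the method either terminates or converges Q-quadratically. That solution is unknown to the method and need not be the limit of the iterates. If the Jacobian has a known global Lipschitz constant, a feasible point with residual at most ε is found with O(log log(1/ε)) evaluations, where the hidden factor is polynomial in the dimension and the problem constants. An example satisfying the assumptions of the quadratic convergence theorem shows that the projection method of Wang and Wang can converge sublinearly.

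**Keywords** Projection method · Monotone equations · Local error bound · Critical solution · Quadratic convergence

**Mathematics Subject Classification** 90C30 · 65H10

## 1 Introduction

Given a continuous monotone mapping $F:R^n\to R^n$ and a nonempty closed convex set $C\subseteq R^n$, we study the system

$$F(x)=0,\qquad x\in C. \tag{1.1}$$

Its solution set is denoted by $S$. When solutions are not isolated, fast convergence is usually derived from a local error bound at a point $\bar x\in S$:

$$c\,\mathrm{dist}(x,S)\le\|F(x)\|\qquad\text{for all }x\in C\text{ with }\|x-\bar x\|\le\delta. \tag{1.2}$$

Solodov and Svaiter [13] combined a regularized Newton step with a hyperplane projection, and Zhou and Toh [17] proved superlinear convergence of such a method under an error bound. Constraints were treated by Wang et al. [15] and by Wang and Wang [14]. Theorem 4.1 of [14] shows that $\mathrm{dist}(x^k,S)\to0$ Q-superlinearly, and its proof gives the order $3/2$. It requires the error bound on a full neighborhood of the limit of the iterates.

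Local quadratic convergence under (1.2) is known for the constrained Levenberg–Marquardt method [9] and the LP-Newton method [5]. Lee and Wright [10] recently obtained superlinear rates under Hölderian error bounds with exponent above $1/2$, and nonsmooth equations are treated in [3,7].

In all these results, the error bound must hold where the iterates converge. This is a real restriction, since Newton-type methods can be attracted to *critical* solutions, at which the bound fails [6,8]. Such solutions are common. If $C=R^n$ and $F$ is differentiable, every relative boundary point of $S$ is critical (Proposition 5.1).

In this paper we remove this restriction for monotone equations. Suppose that $F'$ is locally Lipschitz continuous near $S$ and that (1.2) holds at *some* solution. We show that a modified projection method, started anywhere in $C$, terminates or converges Q-quadratically (Theorem 4.1). No error bound of any order is assumed at the other solutions. Compared with [14], the order also rises to 2, and the bound is needed only at feasible points. We know of no earlier result of this kind for (1.1).

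Searching a grid for a well-behaved solution would have a cost exponential in $n$. When $F'$ has a known global Lipschitz constant, the number of evaluations needed by our method is polynomial in $n$ and the problem constants, and doubly logarithmic in the accuracy (Theorem 4.2).

The main new fact is that a failed Newton step can eventually be converted into a direction that points towards the unknown well-behaved solution with a uniform margin. Hence only finitely many failures occur. Several ingredients are borrowed:

- Overshooting a separating hyperplane with nonsummable step sizes is a known way to obtain finite convergence for feasibility problems with interior points [2,12]. Here $S$ may have empty interior and its affine hull is unknown.
- The Newton subproblem is a relative of those in [5,9].
- Condition (3.3) below is a large-step proximal condition in the sense of [11], and we meet it by a Newton homotopy in the spirit of [1].
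- Global convergence follows from a quasi-Fejér argument [4].

There is also an analogy with interior-point methods, which can exploit the existence of a strictly complementary solution [16].

Section 2 collects auxiliary facts. Section 3 states the algorithm and proves global convergence. Section 4 contains the main results, and Section 5 compares them with [14] on an example.

## 2 Preliminaries

Norms are Euclidean, $N(x,r)$ is the closed ball with center $x$ and radius $r$, and $e_1,\dots,e_n$ are the coordinate vectors. We put $\nu(u)=u/\|u\|$ for $u\ne0$ and $\nu(0)=0$. Monotonicity means that $\langle F(x)-F(y),x-y\rangle\ge0$ for all $x,y\in R^n$. A matrix $J$, not necessarily symmetric, is positive semi-definite if $\langle Ju,u\rangle\ge0$ for all $u$.

The projection $P_\Omega$ onto a nonempty closed convex set $\Omega$ satisfies, for all $x\in R^n$ and $s\in\Omega$,

$$\langle x-P_\Omega[x],x-s\rangle\ge0,\qquad \|P_\Omega[x]-s\|^2\le\|x-s\|^2-\|P_\Omega[x]-x\|^2. \tag{2.1}$$

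For $y\in R^n$ define

$$H(y):=\{z\in R^n\mid\langle F(y),z-y\rangle\le0\}.$$

The first lemma lists standard facts.

**Lemma 2.1** *Let $F$ be continuous and monotone.*

1. *The set $S$ is closed and convex, and $S\subseteq H(y)$ for every $y$.*
2. *Wherever $F'$ exists, it is positive semi-definite.*
3. *For $p\in R^n$ and $\mu>0$, the mapping $F_\mu(y):=F(y)+\mu(y-p)$ has a unique zero $y(\mu)$. Moreover $\|y-y(\mu)\|\le\|F_\mu(y)\|/\mu$ for all $y$, and $\|y(\mu)-p\|$ is nonincreasing in $\mu$.*

**Lemma 2.2** *If $J$ is positive semi-definite and $\|J\|\le\Lambda$, then*

$$\|Ju\|^2\le9\Lambda\|u\|\,\|J^\top u\|\qquad\forall\,u\in R^n.$$

*In particular, $\ker J=\ker J^\top$.*

*Proof* The symmetric matrix $A=J+J^\top$ satisfies $0\preceq A\preceq2\Lambda I$. Hence $\|Au\|^2\le2\Lambda\langle Au,u\rangle\le4\Lambda\|u\|\|J^\top u\|$. Also $\|J^\top u\|^2\le\Lambda\|u\|\|J^\top u\|$. The inequality follows from $Ju=Au-J^\top u$. Applying it to both $J$ and $J^\top$ gives the equality of the kernels. □

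## 3 Algorithm and convergence analysis

The algorithm uses a matrix $G(x)\in R^{n\times n}$, intended to be $F'(x)$. In this section it may be arbitrary.

**Algorithm 3.1**

**Step 0.** Choose $x^0\in C$ and set $k:=0$, $j:=0$.

**Step 1.** Put $\sigma:=\sigma_j:=\frac15(j+1)^{-2/3}$ and $\varepsilon_k:=\|F(x^k)\|$. If $\varepsilon_k=0$, stop. If $\varepsilon_k\le\sigma^6$, go to Step 3.

**Step 2 (projection step).** Let $t_k$ be the largest number in $\{1,\frac12,\frac14,\dots\}$ for which $y=x^k-t_kF(x^k)$ satisfies $\langle F(y),F(x^k)\rangle\ge\frac12\varepsilon_k^2$. Set $x^{k+1}:=P_{C\cap H(y)}[x^k]$, increase $k$ by one, and go to Step 1.

**Step 3 (Newton step).** Compute

$$p\in\arg\min_{z\in C}\ \big\{\|F(x^k)+G(x^k)(z-x^k)\|+\sigma\|z-x^k\|\big\}. \tag{3.1}$$

If

$$\|F(p)\|\le\varepsilon_k^2/\sigma^3, \tag{3.2}$$

set $x^{k+1}:=p$, increase $k$ by one, and go to Step 1.

**Step 4 (escape step).** Find $y\ne p$ such that, with $d:=\|y-p\|$,

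$$\|F(y)+\sigma^3d\,(y-p)\|\le\tfrac12\sigma^3d^2. \tag{3.3}$$

Put $h:=\sigma^2d$ and

$$D:=C\cap H(y)\cap\bigcap_{i=1}^n\big(H(y+he_i)\cap H(y-he_i)\big),\qquad q:=P_D[p],\qquad \ell:=\|p-q\|.$$

For $z\in\{p,q\}$ let $w_z:=y+\sigma(z-y)/\ell$. Set

$$g:=\nu(p-q)+\nu(F(w_p))+\nu(F(w_q)),\qquad x^{k+1}:=P_C[p-\sigma g]. \tag{3.4}$$

Increase both $k$ and $j$ by one, and go to Step 1.

*Remark 3.1*

1. Step 2 is the projection step of [13,14] with search direction $-F(x^k)$.
2. Problem (3.1) is convex and coercive. For polyhedral $C$ it is a second-order cone program. It is generally more expensive than the linear system used in [14].
3. The index $j$ counts escape steps. The way in which (3.3) is solved matters only for the evaluation count in Theorem 4.2.

**Assumption:**

(A1) The set $S$ is nonempty.

(A2) The mapping $F$ is continuous and monotone on $R^n$.

Under these assumptions the line search is finite, and all sets onto which we project contain $S$. Comparing $p$ with $x^k$ in (3.1) gives

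$$\|F(x^k)+G(x^k)(p-x^k)\|\le\varepsilon_k,\qquad\|p-x^k\|\le\varepsilon_k/\sigma\le\sigma^5. \tag{3.5}$$

**Lemma 3.1** *Under (A1) and (A2), Step 4 is well defined and*

$$\|F(y)\|\le\tfrac32\sigma^3d^2,\quad d<\sigma,\quad d\le3\ell,\quad\|q-y\|\le4\ell,\quad\|w_z-p\|\le5\sigma. \tag{3.6}$$

*Furthermore, $\|x^{k+1}-s\|^2\le\|p-s\|^2+29\sigma^2$ for every $s\in S$.*

*Proof* The mapping $y\mapsto F(y)+\sigma^3\|y-p\|(y-p)$ is continuous, monotone and coercive, so it has a zero. This zero differs from $p$, because the failure of (3.2) implies $F(p)\neq0$. Thus (3.3) is solvable.

Every solution of (3.3) satisfies

$$\|F(y)\|\le\tfrac32\sigma^3d^2,\qquad\langle F(y),p-y\rangle\ge\tfrac12\sigma^3d^3.$$

Hence $\ell\ge\mathrm{dist}(p,H(y))\ge d/3>0$ and $\|q-y\|\le\ell+d\le4\ell$. By monotonicity and (3.5),

$$\tfrac12\sigma^3d^3\le\langle F(y),p-x^k\rangle+\langle F(x^k),x^k-y\rangle\le\tfrac32\sigma^8d^2+\sigma^6(d+\sigma^5).$$

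If $d\ge\sigma$, division by $\sigma^3d^3$ gives $\frac12\le\frac32\sigma^4+2\sigma$, which is false for $\sigma\le\frac15$. So $d<\sigma$, and $\|w_z-p\|\le4\sigma+d\le5\sigma$.

For $s\in S$ we have $\langle\nu(p-q),p-s\rangle\ge0$ by (2.1), and $\langle\nu(F(w_z)),w_z-s\rangle\ge0$ by Lemma 2.1. Therefore $\langle g,p-s\rangle\ge-10\sigma$. Since $\|g\|\le3$,

$$\|x^{k+1}-s\|^2\le\|p-s\|^2-2\sigma\langle g,p-s\rangle+9\sigma^2, \tag{3.7}$$

and the last assertion follows. □

**Theorem 3.1** *Under (A1) and (A2), Algorithm 3.1 either stops at a solution or generates a sequence converging to some $x^*\in S$. In the latter case, if there are finitely many escape steps, then all sufficiently late iterations are accepted Newton steps.*

*Proof* Fix $s\in S$ and put $r_k=\|x^k-s\|$. Define

- $a_k=\varepsilon_k/\sigma$ if iteration $k$ reaches Step 3,
- $b_k=29\sigma^2$ if it is an escape step,
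- $\pi_k=\|x^{k+1}-x^k\|^2$ if it is a projection step,

and let these numbers be zero otherwise. By (2.1), (3.5) and Lemma 3.1,

$$r_{k+1}^2\le(r_k+a_k)^2+b_k-\pi_k. \tag{3.8}$$

An accepted Newton step gives $\varepsilon_{k+1}\le\sigma^3\varepsilon_k\le\varepsilon_k/2$, so the next iteration again reaches Step 3. Thus the $a_k$ belonging to one value of $j$ sum to at most $2\sigma_j^5$. As $\sum_j\sigma_j^2\le4/25$, we obtain $\sum a_k\le\frac12$ and $\sum b_k\le5$.

Induction in (3.8) gives $r_k\le(r_0^2+\sum_{i<k}b_i)^{1/2}+\sum_{i<k}a_i$. Consequently

$$r_k+a_k\le r_0+3. \tag{3.9}$$

It follows that $r_{k+1}^2\le r_k^2+2(r_0+3)a_k+b_k-\pi_k$. Hence $\{r_k\}$ converges if it is infinite, and in any case

$$\sum_k\pi_k\le(r_0+3)^2. \tag{3.10}$$

Suppose that the algorithm does not stop. If there are infinitely many escape steps, then $\varepsilon_k\le\sigma_j^6\to0$ along them.

Otherwise $\sigma$ is eventually constant. Assume that all late iterations are projection steps, so that $\varepsilon_k>\sigma^6$. The iterates are bounded and $F$ is uniformly continuous on bounded sets. Therefore $t_k$ is bounded away from zero and $\|F(y)\|$ is bounded above. Then

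$$\|x^{k+1}-x^k\|\ge\mathrm{dist}(x^k,H(y))\ge\frac{t_k\varepsilon_k^2}{2\|F(y)\|} \tag{3.11}$$

contradicts (3.10). So Step 3 is reached with the final value of $\sigma$. From then on all iterations are accepted Newton steps, and $\varepsilon_k\to0$.

In both cases $\{x^k\}$ has a cluster point $x^*\in S$. Since $\|x^k-x^*\|$ converges, its limit is zero. □

## 4 Convergence rate

Two further conditions are used in this section.

**Assumption:**

(A3) On an open set containing $S$, the mapping $F$ is differentiable, $F'$ is locally Lipschitz continuous, and $G=F'$.

(A4) The error bound (1.2) holds for some $\bar x\in S$ and some $c,\delta>0$.

The relative interior of $S$ is dense in $S$. After moving $\bar x$ slightly and decreasing $\delta$, we may therefore assume that

$$N(\bar x,\delta)\cap\mathrm{aff}\,S\subseteq S. \tag{4.1}$$

Let $T$ be the subspace parallel to $\mathrm{aff}\,S$, and write $u=u_T+u_\perp$ with $u_T\in T$ and $u_\perp\in T^\perp$. Put

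$$\bar J:=F'(\bar x),\qquad\psi(w):=\bar J^\top(w-\bar x).$$

We call $F$ *$\Lambda$-smooth* on a ball if, on that ball, $G=F'$, $\|F'\|\le\Lambda$, and $F'$ is $\Lambda$-Lipschitz. For $x,z$ in such a ball,

$$\|F(z)-F(x)-F'(x)(z-x)\|\le\tfrac\Lambda2\|z-x\|^2. \tag{4.2}$$

In Lemmas 4.1–4.4 we assume (A1)–(A4), and $\Lambda$ is any number such that

$$\Lambda\ge\max\{\sqrt n,\ 1/c,\ 1/\delta,\ \|x^0-\bar x\|+5\}\quad\text{and}\quad F\text{ is }\Lambda\text{-smooth on }N(\bar x,1/\Lambda). \tag{4.3}$$

The notation $a\lesssim b$ means $a\le\kappa\Lambda^\kappa b$ for an absolute constant $\kappa$.

The first two lemmas carry information from $\bar x$ to points far from it.

**Lemma 4.1** *For every $w\in N(\bar x,\Lambda)$,*

$$\|\psi(w)\|^2\le16\Lambda^3\langle F(w),w-\bar x\rangle+4\|F(w)\|^2.$$

*Proof* Write $\psi=\psi(w)$, $t=1/(4\Lambda^3)$ and $u=t\psi$. Then $\|u\|\le1/\Lambda$, $\|w-\bar x-u\|\le2\Lambda$, and $\langle\bar Ju,w-\bar x\rangle=t\|\psi\|^2$. Monotonicity and (4.2) give

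$$\begin{aligned}\langle F(w),w-\bar x-u\rangle&\ge\langle F(\bar x+u),w-\bar x-u\rangle\\&\ge t\|\psi\|^2-(\Lambda+\Lambda^2)\|u\|^2\ \ge\ \tfrac t2\|\psi\|^2.\end{aligned}$$

Also $\langle F(w),u\rangle\ge-\frac t4\|\psi\|^2-t\|F(w)\|^2$. Add these inequalities and multiply by $4/t$. □

**Lemma 4.2** *For every $z\in C$, we have $\|(z-\bar x)_\perp\|\le9\Lambda^3\|\psi(z)\|$.*

*Proof* By (4.1), $\bar J$ vanishes on $T$. By Lemma 2.2, so does $\bar J^\top$. Let $u=z-\bar x$. For small $t>0$, (1.2) applies at $\bar x+tu\in C$ and yields

$$ct\|u_\perp\|\le c\,\mathrm{dist}(\bar x+tu,S)\le t\|\bar Ju_\perp\|+o(t).$$

Hence $c^2\|u_\perp\|^2\le\|\bar Ju_\perp\|^2\le9\Lambda\|u_\perp\|\|\psi(z)\|$, again by Lemma 2.2. □

Next we show that, when the Newton step fails, $F$ is small to second order at both test points.

**Lemma 4.3** *Let iteration $k$ be an escape step with $\sigma\le1/(3\Lambda)$, and let $F$ be $\Lambda$-smooth on $N(x^k,6\sigma)$. Then $\|F(w_p)\|+\|F(w_q)\|\lesssim\sigma^2$.*

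*Proof* By (3.5) and (3.6), the points $p$, $y$, $y\pm he_i$, $w_p$ and $w_q$ lie in $N(x^k,6\sigma)$. Put $J=F'(y)$. We first claim that

$$\|J(q-y)\|\lesssim\sigma\ell. \tag{4.4}$$

For $u=\pm he_i$ write $F(y+u)=Ju+r$. By (3.6) and (4.2),

$$\|r\|\le\tfrac32\sigma^3d^2+\tfrac\Lambda2h^2\le2\Lambda\sigma^2h.$$

Since $q\in H(y+u)$ and $h\le3\sigma^2\ell\le\ell$,

$$\langle Ju,q-y\rangle\le\Lambda h^2+\|r\|(4\ell+h)\le13\Lambda\sigma^2\ell h.$$

This holds for both signs and all $i$, so $\|J^\top(q-y)\|\le13\Lambda^2\sigma^2\ell$. Lemma 2.2 and $\|q-y\|\le4\ell$ now give (4.4).

Our second claim is

$$\|F(p)\|\lesssim\sigma\ell. \tag{4.5}$$

By (3.5) and (4.2), $\|F(p)\|\le\sigma^6+\frac\Lambda2\sigma^{10}$. This proves (4.5) when $\ell\ge\sigma$.

Suppose that $\ell<\sigma$. Then $q\in N(x^k,6\sigma)$, and by (3.6) and (4.4),

$$\|F(q)\|\le\|F(y)\|+\|J(q-y)\|+8\Lambda\ell^2\lesssim\sigma\ell.$$

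Let $M(z)=F(x^k)+F'(x^k)(z-x^k)$. As $p$ solves (3.1) and $q\in C$, we have $\|M(p)\|\le\|M(q)\|+\sigma\ell$. Therefore

$$\begin{aligned}\|F(p)\|&\le\|F(q)\|+\sigma\ell+\tfrac\Lambda2\big(\|p-x^k\|^2+\|q-x^k\|^2\big)\\&\le\|F(q)\|+\sigma\ell+\Lambda\ell^2+\tfrac32\Lambda\varepsilon_k^2/\sigma^2.\end{aligned}$$

Because (3.2) fails, the last term is at most $\frac32\Lambda\sigma\|F(p)\|\le\frac12\|F(p)\|$. Moving it to the left proves (4.5).

From (4.5) and (3.6),

$$\|J(p-y)\|\le\|F(p)\|+\|F(y)\|+\tfrac\Lambda2d^2\lesssim\sigma\ell.$$

Together with (4.4), this gives, for $z\in\{p,q\}$,

$$\|F(w_z)\|\le\|F(y)\|+\frac\sigma\ell\|J(z-y)\|+8\Lambda\sigma^2\lesssim\sigma^2.\qquad□$$

**Lemma 4.4** *There is a number $K\ge3\Lambda$, depending only on $\Lambda$ and satisfying $K\lesssim1$, with the following property. If iteration $k$ is an escape step with $\sigma\le1/K$, and $F$ is $\Lambda$-smooth on $N(x^k,6\sigma)$, then*

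$$\|x^{k+1}-\bar x\|^2\le\|p-\bar x\|^2-\sigma/K.$$

*Proof* Let $\sigma\le1/(3\Lambda)$ and $v=(p-q)/\ell$. Define the nonnegative numbers

$$m_0=\langle v,p-\bar x\rangle,\qquad m_z=\langle\nu(F(w_z)),w_z-\bar x\rangle\quad(z\in\{p,q\}).$$

We bound $v_T$ in terms of $m_0$, and $v_\perp$ in terms of $m_p$ and $m_q$.

By (4.1), the point $\bar x+\delta\nu(v_T)$ belongs to $S\subseteq D$. Using it in (2.1) gives

$$\delta\|v_T\|\le m_0. \tag{4.6}$$

By (3.5), (3.6) and (3.9), the points $y$, $w_p$, $w_q$ lie in $N(\bar x,\Lambda)$. Lemma 4.1, combined with (3.6) and Lemma 4.3, yields

$$\|\psi(y)\|\lesssim\sigma d,\qquad\|\psi(w_z)\|^2\lesssim\sigma^2m_z+\sigma^4.$$

Since $\psi$ is affine,

$$\psi(z)=\psi(y)+\frac\ell\sigma\big(\psi(w_z)-\psi(y)\big).$$

Using $d\le\min\{\sigma,3\ell\}$, we obtain $\|\psi(z)\|\lesssim\ell(\sqrt{m_z}+\sigma)$. Both $p$ and $q$ are feasible, so Lemma 4.2 gives

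$$\|v_\perp\|\le\frac{\|(p-\bar x)_\perp\|+\|(q-\bar x)_\perp\|}{\ell}\lesssim\sqrt{m_p}+\sqrt{m_q}+\sigma. \tag{4.7}$$

As $v$ is a unit vector, $1\le\|v_T\|+\|v_\perp\|^2$. By (4.6) and (4.7) there is $K_0\ge\Lambda$, depending only on $\Lambda$ and with $K_0\lesssim1$, such that

$$1\le K_0(m_0+m_p+m_q+\sigma^2).$$

Since $\|w_z-p\|\le5\sigma$, it follows that

$$\langle g,p-\bar x\rangle\ge m_0+m_p+m_q-10\sigma\ge1/K_0-11\sigma.$$

Substitution in (3.7) gives

$$\|x^{k+1}-\bar x\|^2\le\|p-\bar x\|^2-2\sigma/K_0+31\sigma^2.$$

The assertion holds with $K=31K_0$. □

The last lemma is needed only for counting evaluations. Its bound does not depend on how small $\|F(p)\|$ is.

**Lemma 4.5** *Let $F$ be monotone, let $F'$ be $L$-Lipschitz on $R^n$ with a known $L\ge1$, and let $F(p)\ne0$ and $0<\sigma\le\frac15$. Put $\Theta=L/\sigma^3$. Then a point satisfying (3.3) can be found with $O(\Theta\log\Theta)$ evaluations of $F$ and $F'$.*

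*Proof* We use $F_\mu$ and $y(\mu)$ from Lemma 2.1. The continuous function

$$\mu\mapsto L\|(F'(p)+\mu I)^{-1}F(p)\|/\mu$$

tends to $\infty$ as $\mu\downarrow0$ and to $0$ as $\mu\to\infty$. Choose $\mu_0$ where it equals $\frac12$, which requires only $F(p)$ and $F'(p)$. Put $y_0=p-(F'(p)+\mu_0I)^{-1}F(p)$ and $\theta=1/(4\Theta)$, and iterate

$$\mu_{i+1}=\frac{\mu_i}{1+\theta},\qquad y_{i+1}=y_i-(F'(y_i)+\mu_{i+1}I)^{-1}F_{\mu_{i+1}}(y_i).$$

Define $\xi_i=L\|y_i-p\|/\mu_i$ and $\eta_i=L\|F_{\mu_i}(y_i)\|/\mu_i^2$. Stop as soon as $\xi_i\ge\Theta$. Note that $\Theta\ge125$.

We have $\xi_0=\frac12$ and, by Taylor's formula, $\eta_0\le\xi_0^2/2=\frac18$. If $\eta_i\le\frac18$ and $\xi_i<\Theta$, then

$$\eta':=\frac{L\|F_{\mu_{i+1}}(y_i)\|}{\mu_{i+1}^2}\le(1+\theta)^2\eta_i+\theta(1+\theta)\xi_i\le\tfrac12.$$

Since $F'(y_i)$ is positive semi-definite, $\|y_{i+1}-y_i\|\le\eta'\mu_{i+1}/L$. Hence

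$$\eta_{i+1}\le(\eta')^2/2\le\tfrac18,\qquad\xi_{i+1}\le(1+\theta)\xi_i+\eta'\le\Theta+1.$$

By Lemma 2.1(3), $\xi_i$ differs from $L\|y(\mu_i)-p\|/\mu_i$ by at most $\frac18$, and $\|y(\mu_i)-p\|$ is nondecreasing in $i$. Thus $\xi_i\ge\frac38(1+\theta)^i-\frac18$, and the process stops after $O(\Theta\log\Theta)$ steps.

At termination $\Theta\le\xi_i\le\Theta+1$. With $d=\|y_i-p\|$ we have $\sigma^3d=\xi_i\mu_i/\Theta$, so

$$\frac{\|F(y_i)+\sigma^3d(y_i-p)\|}{\sigma^3d^2}\le\frac{\eta_i\Theta}{\xi_i^2}+1-\frac{\Theta}{\xi_i}\le\frac1{8\Theta}+\frac1\Theta<\frac12.\qquad□$$

We can now prove the main result.

**Theorem 4.1** *Suppose that (A1)–(A4) hold, and let $x^0\in C$ be arbitrary. Then Algorithm 3.1 makes finitely many escape steps. Either it stops at a solution, or $x^k\to x^*\in S$ and there is a constant $\gamma$ such that*

$$\|x^{k+1}-x^*\|\le\gamma\,\mathrm{dist}(x^k,S)^2\qquad\text{for all large }k.$$

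*In the latter case $\|x^k-x^*\|$, $\mathrm{dist}(x^k,S)$ and $\|F(x^k)\|$ all converge to zero Q-quadratically. Every sufficiently late iteration uses one value of $F$, one Jacobian and one subproblem (3.1).*

*Proof* Suppose that the algorithm does not stop. By Theorem 3.1, $x^k\to x^*\in S$. By (A3) we can choose $\Lambda$ satisfying (4.3) such that $F$ is also $\Lambda$-smooth on $N(x^*,1/\Lambda)$.

Assume that there are infinitely many escape steps. Then $\sigma\to0$, and Lemma 4.4 applies to all but finitely many of them. At those steps, (3.8) with $s=\bar x$ remains true with $\pi_k=\sigma_j/K$. The derivation of (3.10) then gives $\sum_j\sigma_j<\infty$, which is false.

So $\sigma$ is eventually constant, and by Theorem 3.1 all late iterations are accepted Newton steps. For these,

$$\varepsilon_{k+1}\le\varepsilon_k^2/\sigma^3\le\varepsilon_k/2,\qquad\|x^{k+1}-x^k\|\le\varepsilon_k/\sigma.$$

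Summing the step lengths and using the Lipschitz continuity of $F$ near $x^*$, we get for large $k$

$$\varepsilon_k/\Lambda\le\mathrm{dist}(x^k,S)\le\|x^k-x^*\|\le2\varepsilon_k/\sigma.$$

All assertions follow, with $\gamma=2\Lambda^2/\sigma^4$. □

The proof uses (A3) only near $\bar x$ and $x^*$. With a global Lipschitz constant, the whole run can be bounded.

**Theorem 4.2** *Suppose that (A1), (A2) and (A4) hold, with $\bar x$ and $\delta$ satisfying (4.1). Let $G=F'$ be $L$-Lipschitz on $R^n$ with a known $L\ge1$, and solve (3.3) as in Lemma 4.5. Put*

$$\Lambda_0=\max\{2,\ n,\ L,\ \|F'(\bar x)\|,\ \|x^0-\bar x\|,\ 1/c,\ 1/\delta\}.$$

*There is an absolute constant $\kappa$ such that the algorithm makes at most $\Lambda_0^\kappa$ projection and escape steps in total. For every $\varepsilon\in(0,\frac14]$, it finds $x^k\in C$ with $\|F(x^k)\|\le\varepsilon$ after at most*

$$\Lambda_0^\kappa\,\log_2\log_2(1/\varepsilon)$$

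*evaluations of $F$ and $F'$.*

*Proof* Take $\Lambda=\Lambda_0(\Lambda_0+6)$. Then (4.3) holds, and $F$ is $\Lambda$-smooth on $N(\bar x,\|x^0-\bar x\|+5)$. By (3.9) this ball contains every $N(x^k,6\sigma)$. Since $\Lambda_0\ge2$, any quantity that is $\lesssim1$ is bounded by a fixed power of $\Lambda_0$.

*Escape steps.* Let $E$ be their number. Lemma 4.4 applies whenever $j\ge j_0:=\lceil K^{3/2}\rceil$. As in the preceding proof, (3.10) gives $\sum_{j_0\le j<E}\sigma_j\le K\Lambda^2$. If $E\ge2j_0$, this sum is at least $E^{1/3}/10$. Hence $E\lesssim1$, and $1/\sigma\lesssim1$ throughout the run. By Lemma 4.5, each escape step uses $\lesssim1$ evaluations.

*Projection steps.* All line search points lie in $N(\bar x,\Lambda+\Lambda^2)$, where $F$ has a Lipschitz constant $\Lambda'$ with $1\le\Lambda'\lesssim1$. Thus $t_k\ge1/(4\Lambda')$ and $\|F(y)\|\le(1+\Lambda')\varepsilon_k$. Each line search therefore uses $\lesssim1$ evaluations. By (3.11) and $\varepsilon_k>\sigma^6$, we have $1/\pi_k\lesssim1$. So (3.10) shows that the number of projection steps is $\lesssim1$.

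*Newton steps.* For a fixed $j$, after $i$ accepted steps the residual is at most $\sigma^3(\sigma^3)^{2^i}\le2^{-2^i}$. At most $\lceil\log_2\log_2(1/\varepsilon)\rceil$ such steps are therefore made before the accuracy $\varepsilon$ is reached. There are at most $E+1$ values of $j$, and adding the three counts completes the proof. □

*Remark 4.1* Theorem 4.2 counts evaluations, not the work spent on convex subproblems. The exponents in the algorithm were chosen to keep the proofs short, and the resulting $\kappa$ is large. No claim about practical efficiency is made.

## 5 Critical solutions and an example

We report no numerical experiments. Instead, we show analytically that (A4) is much weaker than an error bound at the limit point.

**Proposition 5.1** *Let $C=R^n$, let (A2) hold, and let $F$ be differentiable at $s\in S$. If the error bound holds at $s$, then $s$ lies in the relative interior of $S$.*

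*Proof* Since $S$ is convex, $F'(s)$ vanishes on $S-s$, and hence on its span $T$. For $u\in T$, the error bound gives $\mathrm{dist}(s+tu,S)=o(t)$. Thus the tangent cone of $S$ at $s$ is all of $T$. At a relative boundary point this is impossible, by the supporting hyperplane theorem. □

Consequently, a solvable unconstrained problem with differentiable monotone $F$ has critical solutions whenever $S$ is not an affine subspace.

*Example 5.1* Let $C=R^2$ and $F(x)=(\varphi(x_1),x_2)^\top$, where $\varphi(t)=t^3e^{-1/t}$ for $t>0$ and $\varphi(t)=0$ otherwise. This mapping is smooth and monotone, and $S=(-\infty,0]\times\{0\}$. The error bound holds at $(-1,0)^\top$. By Theorem 4.1, Algorithm 3.1 with $G=F'$ terminates or converges Q-quadratically from every starting point.

Now apply the algorithm of [14] with exact Jacobians and exact linear solves ($\kappa_0=0$). In the notation of that paper,

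$$x^{k+1}=x^k-\alpha_k^1F(y^k),\qquad\mu_k=\gamma_1\|F(x^k)\|^{1/2}\ge\gamma_1\varphi(x_1^k)^{1/2}.$$

Its line search gives $\|F(y^k)\|\ge\lambda\mu_k\|x^k-y^k\|$, so $0\le\alpha_k^1\le1/(\lambda\mu_k)$. The Jacobian is diagonal, so $y_1^k\le x_1^k$ and $0\le\varphi(y_1^k)\le\varphi(x_1^k)$. Since $\varphi(t)\le t^3$ for $t>0$, we obtain, whenever $x_1^k>0$,

$$x_1^k\ \ge\ x_1^{k+1}\ \ge\ x_1^k\Big(1-\frac{\sqrt{x_1^k}}{\lambda\gamma_1}\Big).$$

If $0<x_1^0<(\lambda\gamma_1)^2$, then all $x_1^k$ are positive. By Theorem 3.1 of [14] the iterates converge to a solution, which must be the origin. Hence $x_1^{k+1}/x_1^k\to1$. As $\mathrm{dist}(x^k,S)\ge x_1^k$, the convergence is not even R-linear on this open set of starting points. No Hölderian error bound holds at the origin, so the results of [10] do not apply there either.
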